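# Blind Indoor Positioning from Unlabeled CSI Features of an Unknown Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what a transformation of complex-valued channel state information (CSI) can hide. Users move in $n\ge2$ dimensions through an unknown multipath environment and pass their CSI through an unknown encoder, such as a real- or complex-valued neural network of any size. A server sees only the distribution of the outputs. It has no position labels, timestamps or motion model. We prove that, for generic wave fields, an encoder of rank at least $n+1$ cannot hide the geometry. The outputs determine the positions up to a similarity, locally in all cases and globally under natural injectivity conditions. They also determine the encoder and the CSI that it reads, up to a linear change of its input. The threshold $n+1$ is sharp. For a known analytic architecture with unknown weights, one rational formula recovers physical distances in every generic environment. Under noise of size $\sigma$, every sufficiently regular fit to densely sampled unlabeled data then has positioning error $O(\sigma^{1-\epsilon})$ up to a rigid motion, whereas a complete site survey cannot beat order $\sigma$.

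## I. Introduction

Indoor positioning from CSI is usually treated as supervised learning: each complex sample is converted into real features and paired with a surveyed position. Yu, Liu and Chen [1] questioned two parts of this practice. They argued that the conversion can discard information, and that users should not have to disclose raw CSI and positions. They therefore trained a complex-valued network by federated learning, and their simulations gave errors up to 36% below those of a real-valued network. Their users still need surveyed positions, and the discarded information is not identified. Both concerns lead to one question: *if CSI is transformed and all labels are withheld, what remains known about the positions and about the CSI?*

Several lines of work address positioning without labels. Channel charting [2] embeds CSI samples in a low-dimensional space, but its charts need not be globally accurate [3]. Recent systems supply further information. In particular, the authors in [4] use visits to known anchors, those in [5] use timestamps, and those in [6] use mobility constraints and known access point geometry. However, these works do not decide whether the unordered features alone determine the geometry.

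Theoretical results also require additional structure. The methods in [7]–[9] undo an unknown observation map by using calibrated local clusters of samples. Latent variables behind an arbitrary nonlinear map are not identifiable [10]. They are identifiable up to an affine map for Gaussian mixture priors and suitably injective piecewise affine maps [11]. For wave fields, the authors in [12] study recovery from the modulus at known positions. In [13], a metric is recovered by linear algebra from a rich family of untransformed harmonic functions. To our knowledge, no published result allows the field, the sampling distribution and a compressive nonlinear transformation to be unknown together.

Our contributions are as follows.

- We prove that features of rank at least $n+1$ determine the positions, the encoder and the CSI that it reads, up to explicit ambiguities (Theorem 1). The architecture, the number of antennas and the frequencies may all be unknown.
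- We show that this fails at rank $n$ or below, and that it fails if arbitrary analytic maps are admitted as encoders (Proposition 1).
- For a fixed analytic architecture, we prove that there is a distance formula independent of the weights and the environment (Theorem 2). We deduce an error bound with nearly optimal dependence on the noise (Theorem 3).
- We identify a precise advantage of complex-valued CSI. Its distance formula uses second derivatives, while any formula based on moduli needs at least fourth derivatives (Proposition 2).

The proofs borrow three ideas. Comparing linearizations at a generic configuration comes from rigidity theory [14]. Measuring the failure of the chain rule by differential forms comes from Ax [15]. The filtration in Lemma 4 is a variant of the pure filtrations of Gabber and Björk [16].

Section II gives the model, and Section III the identifiability theorem. Section IV analyzes reconstruction and error. Section V treats common transformations, and Section VI concludes.

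## II. System Model and Problem Formulation

Table I lists the main notation.

**Table I. List of Notations**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$ | Spatial dimension | $T$ | Encoder |
| $u$ | CSI field, $D$ real entries | $f=T\circ u$ | Features, $r$ real entries |
| $\kappa_m$ | Squared wavenumber of entry $m$ | $W$ | Linear forms read by $T$ |
| $\Omega,\ \pi$ | Region and law of the positions | $\Phi$ | Map between two regions |

### A. CSI Data Collection

In a static environment, each CSI entry solves the Helmholtz equation as a function of the receiver position. We collect the real and imaginary parts, over all antennas and subcarriers, in $u=(u_1,\dots,u_D)$. Then

$$(\Delta+\kappa_m)u_m=0,\qquad \kappa_m>0. \tag{1}$$

A *field* is a solution of (1) on a connected open subset of $\mathbb R^n$. Fields are real-analytic. We assume nothing about walls, scatterers or line of sight.

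The case $n=3$ describes motion in space. The case $n=2$ describes horizontal propagation. It also covers finitely many guided modes between a flat floor and ceiling, since the sum over modes can be absorbed into the encoder. It does not cover a planar slice of an unrestricted three-dimensional field.

The *free derivatives* of $u$ are the functions $\partial^\alpha u_m$ with $\alpha_n\le1$, including $u_m$ itself. Equation (1) expresses all other derivatives through them.

**Definition 1.** A field is *generic* if the coordinates $x_1,\dots,x_n$ and its free derivatives are algebraically independent functions over $\mathbb C$.

Arbitrarily weak diffuse scattering, in the sense of Clarke [17], makes any field generic.

**Lemma 1.** *Let $u^0$ be a field. Let $w_1,\dots,w_D$ be independent centered Gaussian fields with covariances $\int_{S^{n-1}}e^{i\sqrt{\kappa_m}\,\omega\cdot(x-x')}d\omega$. For each $t\neq0$, the field $u^0+tw$ is generic with probability one.*

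*Proof.* See Appendix B. ∎

### B. CSI Transformations

An analytic function on a connected open set is *differentially algebraic* (DA) if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. Algebraic functions, $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ are DA. The class is closed under arithmetic operations, differentiation and composition.

**Definition 2.** An *encoder* is a map $T:\mathbb R^D\to\mathbb R^r$ that is DA on each of countably many disjoint connected open sets, called *pieces*. The complement of the pieces must be covered by countably many zero sets of nonzero DA functions.

By induction on its length, every finite program made of DA operations and sign tests computes an encoder. This includes moduli, phases, normalization and Fourier transforms. It also includes networks of any size and with any weights built from ReLU, split complex ReLU, modReLU, sigmoid, tanh, GELU, softmax and pooling. The complex-valued network of [1], cut after any layer, is an example.

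**Lemma 2.** *Let $u$ be generic, and let $\chi$ be a nonzero DA function of finitely many of its free derivatives. Along $u$, the function $\chi$ vanishes only on a set of measure zero.*

*Proof.* See Appendix B. ∎

In particular, $u(x)$ lies in a piece for almost every $x$. For a given piece, let the rows of $W$ be a basis of the span of all gradients of the components of $T$ on that piece. Locally,

$$T(z)=\tilde T(Wz), \tag{2}$$

where $\tilde T$ is not constant along any nonzero direction. Thus $Wu$ is the part of the CSI that the encoder reads. Its dimension can be much larger than $r$.

### C. Problem Formulation

A *system* $(\Omega,\pi,u,T)$ consists of a bounded connected open set $\Omega\subset\mathbb R^n$, a probability law $\pi$ with a positive density on $\Omega$, a generic field $u$ defined near $\overline\Omega$, and an encoder $T$. The encoder may have been trained on this same field.

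The server observes only the law $f_*\pi$ of the feature vector $f=T\circ u$. The problem is to describe all systems that produce this law. A *similarity*, meaning a rigid motion combined with a dilation, is an unavoidable ambiguity. Rigid motions include reflections throughout.

## III. Identifiability with an Unknown Encoder

**Theorem 1.** *Let $(\Omega,\pi,u,T)$ and $(\Omega',\pi',v,T')$ be systems in $\mathbb R^n$ whose features $f=T\circ u$ and $f'=T'\circ v$ have the same law. Their numbers of CSI entries and their wavenumbers may differ. Suppose that*

$$\operatorname{rank}\nabla T(u(x))\ge n+1\quad\text{for almost every }x\in\Omega. \tag{3}$$

*(a) Near almost every $q\in\Omega'$, there are a similarity $\Phi$ and a constant invertible matrix $B$ such that*

$$f'=f\circ\Phi,\qquad (Wu)\circ\Phi=B\,W'v,\qquad \tilde T'=\tilde T\circ B. \tag{4}$$

*The last identity holds on a full neighborhood of $W'v(q)$. The ratio of $\Phi$ is $\sqrt{\kappa'_j/\kappa_m}$ for some $j,m$.*

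*(b) A single similarity satisfies $f'=f\circ\Phi$ on all of $\Omega'$ and $\Phi_*\pi'=\pi$ under either of the following conditions:*

1. *The maps $f$ and $f'$ are bi-Lipschitz on $\overline\Omega$ and $\overline{\Omega'}$.*
2. *The map $f'$ is analytic on $\Omega'$, the map $f$ is analytic on an open set $\tilde\Omega\supset\overline\Omega$, and almost every point of $\tilde\Omega$ is the only one with its feature vector.*

*Proof.* See Appendix C. ∎

Theorem 1 shows that one decoding rule, applied to the feature law, works for all such systems. By Lemma 1, it works with probability one over the diffuse scattering, simultaneously for all encoders that satisfy the hypotheses. The conditions in (b) express that distinct positions have distinguishable fingerprints, which supervised positioning also needs. For a single known frequency, $\Phi$ is a rigid motion.

The last two identities in (4) describe what the encoder loses. If $W$ has rank $D$, then $n+1$ real outputs determine all $D$ entries of the CSI up to a constant linear map, however large $D$ is. No single sample could do this. The information lies in the shape of the surface on which the samples fall.

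The theorem also holds when independent Gaussian noise of known covariance is added to the features, since Gaussian convolution is injective on probability laws.

Next, we show that the two main hypotheses are needed.

**Proposition 1.** *(a) Let $u$ be generic, and let $T$ have rank at most $n$ on a piece that $u$ visits. On small regions, another generic field with the same encoder produces the same law through a map $\Phi$ whose derivative is arbitrarily close to any prescribed invertible matrix $A$.*

*(b) If all analytic maps are admitted as encoders, then even under (3) every analytic distortion $\Phi$ is possible on small regions.*

*Proof.* (a) Let $\rho\le n$ be the maximal rank of $T$ on the piece. By Lemma 2, $f$ has rank $\rho$ at almost every position mapped into the piece. Take such a position as the origin. Near $u(0)$, the map $T$ takes values in a $\rho$-dimensional manifold $\mathcal N$. Choose a linear map $\lambda$ such that $(f,\lambda)$ is a local diffeomorphism to $\mathcal N\times\mathbb R^{n-\rho}$.

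Plane waves give a field $v$ with $v(0)=u(0)$ and $\nabla v(0)=\nabla u(0)A$. Perturb it slightly by Lemma 1 to make it generic. Then $\Phi=(f,\lambda)^{-1}\circ(T\circ v,\lambda A)$ satisfies $f\circ\Phi=T\circ v$, and its derivative near the origin is close to $A$. Take $\pi=\Phi_*\pi'$.

(b) Near a point where $u$ is an immersion, it has an analytic left inverse $\varrho$. The map $T'=f\circ\Phi\circ\varrho$ satisfies $T'\circ u=f\circ\Phi$. ∎

Networks can approximate the map $T'$ in (b) arbitrarily well. Hence no error bound can hold uniformly over all encoders, and we now fix the architecture.

## IV. Reconstruction and Error Analysis

### A. A Distance Formula

We make the following assumption in this section.

**Assumption 1.** The numbers $\kappa_m$ are known. The map $T(z;\theta)$ is known and jointly DA on a product $U\times\Theta$ of connected open sets, but the weights $\theta$ are unknown. Its Jacobian in $z$ has rank at least $n+1$ at some point.

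Order the outputs so that the first $n$ have independent gradients at that point, and put $J=(\partial_if_a)_{a,i\le n}$. Where $\det J\ne0$, the feature surface is a graph over $(f_1,\dots,f_n)$. Write $\mathsf D_a=\partial/\partial f_a$ for differentiation along this graph.

The *graph derivatives* $\mathsf D^\alpha f$ depend only on the surface, so they need no labels. In the coordinates $f_1,\dots,f_n$, physical length is given by the metric $g=(JJ^{\mathsf T})^{-1}$.

**Theorem 2.** *Under Assumption 1, there are an integer $s\geq 1$, a polynomial $b$ and a matrix of polynomials $A$ in the graph derivatives of order at most $s$, such that*

$$b\,g=A \tag{5}$$

*for every $\theta\in\Theta$ and every field with values in $U$, wherever $\det J\neq0$. The polynomials depend only on the architecture, on $n$ and on the $\kappa_m$. For almost every $\theta$ and every generic field with values in $U$, both $\det J$ and $b$ are nonzero almost everywhere.*

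*Proof.* See Appendix D. ∎

### B. Positioning Error under Noise

Let $O$ be a closed ball, let $u$ be a field near $O$ with values in $U$, and put $f=T(u;\theta)$. Assume that $\det J$ and $b$ do not vanish identically. By Theorem 2, this holds for generic $u$ and almost every $\theta$. The server receives vectors $\hat f_i$ with $|\hat f_i-f(p_i)|\le\sigma$, where the positions $p_i\in O$ are unknown.

An *$(\ell,R)$-fit* consists of weights $\theta'\in\Theta$, a field $v$ on an open ball $O'$ with values in $U$, and points $q_i\in O'$ at distance at least $1/R$ from its boundary. The map $f'=T(v;\theta')$ must satisfy

$$|f'(q_i)-\hat f_i|\le\sigma,\qquad \|f'\|_{C^{\ell+1}(O')}\le R,\qquad |f'(q)-f'(q')|\ge |q-q'|/R. \tag{6}$$

The fitted field need not be generic. If $f$ is an embedding of $O$, then the true system is a fit for all large $R$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is an $\ell$ such that, for every $R$, there are $C,\sigma_0>0$ with the following property. Suppose that $0<\sigma\le\sigma_0$ and that every point of $O$ is within $\sigma^\epsilon$ of some $p_i$. Then every $(\ell,R)$-fit satisfies*

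$$\min_{\Phi\ \mathrm{rigid}}\ \max_i\,|q_i-\Phi(p_i)|\le C\sigma^{1-\epsilon}. \tag{7}$$

*Proof.* See Appendix E. ∎

For a sampling density bounded below, $O(\sigma^{-n\epsilon}\log(1/\sigma))$ independent samples meet the covering condition with high probability. Even with $f$ known exactly, positions at distance $\sigma/\operatorname{Lip}(f)$ can give the same observation. Hence, as $\sigma\to0$, knowing the weights and surveying the whole site improves the worst-case error by at most a factor $O(\sigma^{-\epsilon})$.

### C. Implementation and Complexity

Formula (5) is local, so each user can apply it to its own samples. Its practical cost depends on $s$, because derivatives must be estimated from noisy data. Here complex-valued CSI has a provable advantage.

**Proposition 2.** *For untransformed CSI with $D\ge n(n+3)/2$, one can take $s=2$. For the moduli of any number of complex entries, every formula (5) with $b\not\equiv0$ has $s\ge4$.*

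*Proof.* The first claim follows the linear algebra of [13]. In graph coordinates, (1) reads

$$\sum_{a,c}(g^{-1})_{ac}\mathsf D_a\mathsf D_cu_m+\sum_a\Gamma_a\mathsf D_au_m=-\kappa_mu_m .$$

This is a linear system in the $n(n+3)/2$ unknowns $g^{-1},\Gamma$. It has full column rank when the vectors $\partial_iu$ and $\partial_i\partial_ju$, $i\le j$, are independent. These vectors can be prescribed freely at a point, since $\kappa_m\ne0$.

For the second claim, linearize $H\mapsto\log|H|$ at $H=e^{ikx_1}$, where $k^2=\kappa$. The variations are $\operatorname{Re}\psi$ with $(\Delta+2ik\partial_1)\psi=0$. Suppose a real polynomial in $\partial$ annihilates all of them at the origin. Testing on exponentials shows that it is divisible by $\Delta+2ik\partial_1$ and by its conjugate. It is therefore zero or of degree at least four.

Thus the Taylor coefficients of $f$ through order three fill an open set. A slight dilation of space stays in this set and preserves the graph derivatives, but it changes $g$. If $s\le3$, this forces $b\equiv0$. ∎

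We give no general upper bound on $s$ and no efficient algorithm for finding a fit. The constants in Theorem 3 depend on the true system and may be large.

## V. Consequences for Common Transformations

Table II applies the rank condition to $E$ complex CSI entries. Its first three rows cover the kinds of preprocessing discussed in [1].

**Table II. Number of Complex Entries Needed**

| Transformation | Rank | Least $E$, $n=2$ | Least $E$, $n=3$ |
|---|---|---|---|
| Real and imaginary parts, or polar form | $2E$ | 2 | 2 |
| Real part, imaginary part or modulus alone | $E$ | 3 | 4 |
| Division by the largest modulus | $2E-1$ | 2 | 3 |
| Division by a reference entry | $2E-2$ | 3 | 3 |

The last row removes an unknown gain and phase offset from each sample. When $T$ is known and has one piece, the matrix $B$ in (4) is a linear symmetry of $\tilde T$. For moduli, these symmetries are a constant phase and a possible conjugation in each entry.

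Theorem 1 also bears on privacy. One complex output neuron, as used in [1], has rank at most two and lies below the threshold. Two complex neurons of full rank reach it for both $n=2$ and $n=3$. If such features are shared, keeping the network secret gives no information-theoretic protection of the users' relative positions against a server with unlimited data.

## VI. Conclusion

Unlabeled CSI features of rank $n+1$ determine the geometry of the users, even when the environment and the encoder are unknown, and rank $n$ does not suffice. Above this threshold, an encoder hides only the CSI that it never reads and a linear change of the rest. For a fixed analytic architecture, recovery has nearly the same noise exponent as supervised positioning. Efficient algorithms and explicit constants remain open.

## Appendix

### A. An Algebraic Rigidity Theorem

Theorems 1 and 2 follow from one algebraic statement. Let $F\supset\mathbb C$ be a field, and let $\mathcal X$ be an $n$-dimensional $F$-space of $\mathbb C$-linear derivations of $F$. A *formal system* consists of the following data:

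1. A vector $x\in F^n$ and a commuting basis $\partial_1,\dots,\partial_n$ of $\mathcal X$ with $(\partial_ix_j)=I$.
2. A solution $u\in F^D$ of (1) such that $x$ and the free derivatives are algebraically independent over $\mathbb C$.
3. Vectors $T_\gamma\in F^r$, $\gamma\in\mathbb N^D$, whose entries generate a field of finite transcendence degree over $\mathbb C$ and satisfy

$$XT_\gamma=\sum_mT_{\gamma+1_m}\,Xu_m\qquad(X\in\mathcal X). \tag{8}$$

Here $1_m$ is the $m$th unit multi-index, and $T_\gamma$ stands for $(\partial^\gamma T)(u)$.

Let $G_\gamma$ be the matrix with columns $T_{\gamma+1_m}$. Let $\mathcal L\subset F^D$ be the span of the rows of all $G_\gamma$, and let $W$ be its reduced row echelon basis. By (8), $\mathcal L$ is stable under $\mathcal X$. The derivative of a row of $W$ lies in $\mathcal L$ and vanishes in the pivot columns. Hence $W$ is *constant*, meaning that $\mathcal X$ kills it. Let $\mathcal K$ be the set of those $\kappa_m$ for which column $m$ of $W$ is nonzero.

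**Theorem 4.** *Let $(x,u,T_\gamma)$ and $(y,v,T'_\gamma)$ be formal systems in $(F,\mathcal X)$, with primes marking the objects of the second. Suppose that $T_0=T_0'=:f$ and $\operatorname{rank}G_0\ge n+1$. Then $\Delta'=\mu\Delta$ and $\mathcal K'=\mu\mathcal K$ for a real number $\mu>0$.*

We first prepare two lemmas. Let $\mathcal D=F[\partial_1,\dots,\partial_n]$ be the ring of differential operators. This ring and its order filtration are the same for both systems. It is a Noetherian domain, so finitely many nonzero operators have a nonzero common left multiple. Write $[L]\in F[\xi]$ for the principal symbol of $L$, and put $Q=[\Delta]=\sum_i\xi_i^2$.

For an element $\alpha$ of a left $\mathcal D$-module, let $I(\alpha)$ be the radical of the ideal generated by the symbols of the operators that kill $\alpha$. Characteristic varieties are additive in exact sequences [18, App. D], which gives

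$$\alpha\in\mathcal D\alpha_1+\dots+\mathcal D\alpha_k\quad\Longrightarrow\quad I(\alpha)\supset\bigcap_jI(\alpha_j). \tag{9}$$

Call $\alpha$ *thin* if it is killed by an operator whose symbol is not divisible by $Q$. Since $(Q)$ is radical, this means $I(\alpha)\not\subset(Q)$. By (9), every element of $\mathcal D\alpha$ is then thin. Call a module *pure* if it has no nonzero thin element.

**Lemma 3.** *Let $\kappa>0$ and $M_\kappa=\mathcal D/\mathcal D(\Delta+\kappa)$.*

*(a) The module $M_\kappa$ is pure.*

*(b) A nonzero homomorphism from $M_\kappa$ to a pure module is injective.*

*(c) If $\kappa'\in\mathbb C$ and $\kappa'\ne\kappa$, then $\Delta+\kappa'$ acts injectively on $M_\kappa$.*

*Proof.* Identify $M_\kappa$ with $F[\zeta]/(\zeta\cdot\zeta+\kappa)$. Then $\partial_i$ acts as $\zeta_i+\partial_i^F$, where $\partial^F_i$ differentiates the coefficients.

(a) For $n\ge3$, the associated graded module is the domain $F[\xi]/(Q)$, and the claim follows. For $n=2$, put $t=\zeta_1+i\zeta_2$, so that $M_\kappa=F[t,t^{-1}]$. The operators $\partial_\pm=\partial_1\pm i\partial_2$ act as $t+\partial_+^F$ and $-\kappa t^{-1}+\partial_-^F$. If $L$ has order $j$ and $Q\nmid[L]$, then $L$ contains $\partial_+^j$ or $\partial_-^j$. It therefore raises the top degree of each nonzero element by exactly $j$, or lowers its bottom degree by exactly $j$.

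(b) If the kernel is nonzero, an operator outside $\mathcal D(\Delta+\kappa)$ kills the image of the generator. Subtracting left multiples of $\Delta+\kappa$, we may assume that its symbol is not divisible by $Q$. The image is then thin, hence zero.

(c) On elements of bounded degree, $\Delta+\kappa'$ acts on coefficient vectors as a matrix $A(\partial^F)$ of polynomials with complex coefficients. For $\eta\in\mathbb C^n$, the matrix $A(\eta)$ is multiplication by $\eta\cdot\eta+2\eta\cdot\zeta+\kappa'-\kappa$. This is a nonzero element of the domain $\mathbb C[\zeta]/(\zeta\cdot\zeta+\kappa)$, so $A(\eta)$ is injective for every $\eta$. By the Nullstellensatz, the maximal minors of $A$ generate the unit ideal. Hence $A$ has a polynomial left inverse. ∎

**Lemma 4.** *Let $N$ be a finitely generated pure module. Let $\mathcal D$ act on $N\otimes_FN$ by the Leibniz rule. Then every nonzero operator acts injectively.*

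*Proof.* Let $\mathfrak p$ be generated by an irreducible factor of $Q$. We first construct an exhaustive, separated $\mathbb Z$-filtration of $N$, compatible with order, such that every associated prime of $\operatorname{gr}N$ is $0$ or $\mathfrak p$.

Let $\mathcal A=\bigoplus_{j\ge0}\mathcal D_{\le j}h^j$ be the Rees ring. It is Noetherian, and $\mathcal A/h\mathcal A=F[\xi]$. Call a finitely generated graded $\mathcal A$-module *small* if it has a finite filtration whose factors are each killed by $h$ and by some polynomial outside $\mathfrak p$. Smallness passes to submodules, quotients and extensions.

Put $\hat N=N[h,h^{-1}]$. Let $\Lambda_0\subset\hat N$ be generated over $\mathcal A$ by finitely many generators of $N$. Let $\Lambda/\Lambda_0$ be the sum of all small submodules of $\hat N/\Lambda_0$. Writing $\Lambda=\bigoplus_jN_jh^j$ defines an exhaustive filtration.

By closure under extensions, $\hat N/\Lambda$ has no nonzero small submodule. It contains $h^{-1}\Lambda/\Lambda\cong\operatorname{gr}N$. Hence every nonzero homogeneous element of $\operatorname{gr}N$ has its annihilator inside $\mathfrak p$. Since $\mathfrak p$ has height one, the associated primes are as claimed.

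To prove separation, take $0\ne\alpha\in N$ and put $\Lambda_1=\mathcal A\alpha$. The module $\Lambda_1/h\Lambda_1$ is $F[\xi]$ modulo the symbols of the annihilator of $\alpha$. By purity, it is not small. Since $\Lambda_0$ is Noetherian, $\Lambda_0\cap\Lambda_1[h^{-1}]\subset h^{-j}\Lambda_1$ for some $j$. The image of $h^{-j-1}\Lambda_1$ in $\hat N/\Lambda_0$ then maps onto $h^{-j-1}\Lambda_1/h^{-j}\Lambda_1$, so it is not small. Therefore $\alpha\notin N_{-j-1}$.

Now filter the two tensor factors using primes $\mathfrak p_1$ and $\mathfrak p_2$. For $n\ge3$, take both equal to $(Q)$. For $n=2$, take the two different linear factors of $Q$. In both cases, the zero sets $Z_1,Z_2$ are geometrically irreducible, and $Z_1+Z_2$ is Zariski dense.

The tensor product filtration is exhaustive and separated. Its graded module is $\operatorname{gr}_1N\otimes_F\operatorname{gr}_2N$, on which $L$ acts by $[L](\xi+\eta)$. A finitely generated submodule of $\operatorname{gr}_iN$ has a finite filtration whose factors embed in free modules over $F[\xi]$ or $F[\xi]/\mathfrak p_i$. Thus the graded tensor product is a union of modules whose filtration factors embed in free modules over the domains $F[\xi,\eta]/(\mathfrak q_1(\xi),\mathfrak q_2(\eta))$, with $\mathfrak q_i\in\{0,\mathfrak p_i\}$.

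By density of $Z_1+Z_2$, the polynomial $[L](\xi+\eta)$ is nonzero in each of these domains. It acts injectively on the graded module, so $L$ acts injectively. ∎

**Proof of Theorem 4.** We may assume that $F$ is generated by the data of the two systems and their derivatives.

*Step 1: Linearization.* Let $\mathcal C$ be the space of Kähler differentials of $F/\mathbb C$ that vanish on $\mathcal X$. The Lie derivative $X(\phi\,d\psi)=X\phi\,d\psi+\phi\,dX\psi$ makes $\mathcal C$ a $\mathcal D$-module. Define derivations $F\to\mathcal C$ by

$$\delta\phi=d\phi-\sum_i\partial_i\phi\,dx_i,\qquad \delta'\phi=d\phi-\sum_i\partial'_i\phi\,dy_i .$$

They commute with the $\partial_i$ and the $\partial_i'$, respectively, and

$$\delta\phi-\delta'\phi=\sum_i(\partial_i'\phi)\,\delta y_i. \tag{10}$$

By algebraic independence, the $\delta u_m$ generate a submodule $M\cong\bigoplus_mM_{\kappa_m}$. Likewise, the $\delta'v_j$ generate $M'\cong\bigoplus_jM'_j$, where $M'_j=\mathcal D/\mathcal D(\Delta'+\kappa'_j)$.

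Put $\omega_\gamma=dT_\gamma-\sum_mT_{\gamma+1_m}du_m$. By (8), the entries of $\omega_\gamma$ lie in $\mathcal C$, and

$$X\omega_\gamma=\sum_m(Xu_m)\,\omega_{\gamma+1_m}. \tag{11}$$

The entries of all $\omega_\gamma$ and $\omega'_\gamma$ therefore span a submodule $\mathcal E$. Finite transcendence degree makes $\mathcal E$ finite-dimensional over $F$. Each of its elements is thus killed by a nonzero operator in $\partial_1$ alone. Such an element is thin for both $\Delta$ and $\Delta'$, so $M$ and $M'$ embed in $\mathcal C/\mathcal E$ by Lemma 3(a).

In $\mathcal C/\mathcal E$, the chain rule holds for $\delta$ and for $\delta'$. Hence this module is generated by $\delta u$, $\delta v$ and $\delta y$.

*Step 2: The two metrics are conformal.* Since $G_0$ has rank at least $n+1$, there is a row vector $\nu\in F^r$ with $\nu\,\partial_if=0$ for all $i$ and $\nu G_0\ne0$. Then $\nu\,\delta f=\nu\,df=\nu\,\delta'f$, so in $\mathcal C/\mathcal E$ we have

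$$\alpha:=\nu G_0\,\delta u=\nu G_0'\,\delta'v .$$

As $\alpha$ is a nonzero element of $M$, we have $I(\alpha)\subset(Q)$. As $\alpha\in M'$, (9) gives $[\Delta']\in I(\alpha)$. Hence $[\Delta']=\mu Q$ for some nonzero $\mu\in F$. Equivalently,

$$\Big(\sum_j\partial_iy_j\,\partial_ly_j\Big)_{i,l}=\mu^{-1}I. \tag{12}$$

In particular, thinness now has the same meaning for both systems.

Take $\eta\in\mathbb C^n$ with $\eta\cdot\eta=0$, and write $X=\sum_j\eta_j\partial_j'=\sum_ic_i\partial_i$. By (12), $c\cdot c=0$. Apply $\delta$ to (12), multiply by $c_ic_l$ and sum. This gives $X(\eta\cdot\delta y)=0$, so $\eta\cdot\delta y$ is thin.

Starting from $\mathcal C/\mathcal E$, repeatedly divide by the submodule generated by a nonzero thin element. By the Noetherian property, this ends at a pure module $N$. Both $M$ and $M'$ remain embedded at every stage, because they are pure.

The vectors $\eta$ span $\mathbb C^n$, so $\delta y=0$ in $N$. By (10), $\delta$ and $\delta'$ induce the same derivation $\bar\delta:F\to N$. It kills $x$, $y$ and their derivatives. It therefore kills the coefficients of $\Delta$ and $\Delta'$ in the basis $\partial^\alpha$.

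*Step 3: Linear relations can be differentiated.* List the entries of $\bar\delta u$ and $\bar\delta v$ as $e_1,e_2,\dots$, and let $P_k$ be the Helmholtz operator that kills $e_k$. We claim that, for $c_k\in F$,

$$\sum_kc_ke_k=0\quad\Longrightarrow\quad\sum_k\bar\delta c_k\otimes e_k=0. \tag{13}$$

For $L=\sum_\alpha a_\alpha\partial^\alpha$ and $e\in N$, put $\dot Le=\sum_\alpha\bar\delta a_\alpha\otimes\partial^\alpha e$. Then

$$(L_1L_2)^{\cdot}\,e=\dot L_1(L_2e)+L_1(\dot L_2e).$$

This is immediate for $L_1\in F$ and for $L_1=\partial_i$, and it is preserved by sums and products in $L_1$.

Choose $L\ne0$ with $Lc_k=R_kP_k$ for all $k$. Since $P_ke_k=0$ and $\dot P_k=0$, the product rule gives

$$\dot L(c_ke_k)+L(\bar\delta c_k\otimes e_k)=0 .$$

Summing over $k$ shows that $L$ kills $\sum_k\bar\delta c_k\otimes e_k$. Lemma 4 proves (13).

*Step 4: The two encoders read the same variations.* The entries of $\bar\delta u$ are independent over $F$. Choose $F$-linear functionals $\vartheta_m$ on $N$ dual to them. The derivation $\vartheta_m\bar\delta$ sends $G_\gamma$ to $G_{\gamma+1_m}$. It also preserves $\mathcal L'$, by the chain rule.

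By (13), this derivation may be applied to the coefficients of any linear relation among the $e_k$. Apply such derivations repeatedly to $G_0\bar\delta u=G_0'\bar\delta v$. We obtain $\mathcal L\,\bar\delta u\subset\mathcal L'\,\bar\delta v$. The reverse inclusion follows in the same way. Hence

$$W\bar\delta u=B\,W'\bar\delta v \tag{14}$$

for an invertible matrix $B$ over $F$.

*Step 5: The conformal factor is constant.* Fix a nonzero column $j$ of $W'$. By (14), the entries of $W'\bar\delta v$ lie in $M$. Take an entry that involves $\bar\delta v_j$. Apply a polynomial in $\Delta'$ that equals $1$ at $-\kappa_j'$ and $0$ at the other distinct values $-\kappa'_i$. Since $W'$ is constant, the result is a nonzero element of $M$ killed by $\Delta'+\kappa_j'$.

Projecting to a summand gives a nonzero homomorphism $M_j'\to M_{\kappa_l}$ for some $l$. By Lemma 3(b) and (c), $\Delta+\kappa$ is injective on $M'_j$ for every $\kappa\ne\kappa_l$.

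Let $\beta$ be any nonzero entry in column $j$ of $BW'$. The operator $\prod_{\kappa\in\mathcal K}(\Delta+\kappa)$ kills the left side of (14). It therefore kills the component $\beta\,\bar\delta v_j\in M'_j$ of the right side. It follows that $\kappa_l\in\mathcal K$ and $(\Delta+\kappa_l)(\beta\,\bar\delta v_j)=0$. Comparing principal symbols gives the operator identity

$$(\Delta+\kappa_l)\circ\beta=\frac{\beta}{\mu}\,(\Delta'+\kappa'_j). \tag{15}$$

Put $\varphi=-\nabla\mu/(2\mu)$. The metric $\mu^{-1}\sum_i dx_i^2$ is flat by (12). The standard formulas for the Laplacian and the scalar curvature under a conformal change are algebraic identities in the derivatives of $\mu$. They give

$$\Delta'=\mu\big(\Delta+(n-2)\varphi\cdot\nabla\big),\qquad 2\operatorname{div}\varphi+(n-2)\,\varphi\cdot\varphi=0 .$$

The first-order terms of (15) yield $2\nabla\beta=(n-2)\beta\varphi$. Consequently,

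$$\Delta\beta=\tfrac{n-2}{4}\,\beta\,\big(2\operatorname{div}\varphi+(n-2)\varphi\cdot\varphi\big)=0 .$$

The zeroth-order terms of (15) now give $\mu=\kappa_j'/\kappa_l$. Thus $\mu$ is a positive real number, $\varphi=0$ and $\Delta'=\mu\Delta$. We have also shown that $\mathcal K'\subset\mu\mathcal K$, and equality follows by symmetry.

Finally, $\nabla\beta=0$. So $BW'$ is constant, and hence so is the matrix $B$ in (14). ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* We first show that any finitely many free derivatives of $w_m$, taken at distinct points, form a nondegenerate Gaussian vector.

A linear combination of variance zero is a distribution supported at those points whose Fourier transform vanishes on the sphere of radius $\sqrt{\kappa_m}$. The transform then vanishes on the complex quadric $\xi\cdot\xi=\kappa_m$, so its quotient by $\xi\cdot\xi-\kappa_m$ is entire. By [19, Thm. 7.3.2], the distribution equals $(\Delta+\kappa_m)\Xi$ with $\Xi$ compactly supported.

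Away from the points, $\Xi$ is analytic, and hence zero. At each point, the combination is therefore given by a multiple of $\Delta+\kappa_m$ of degree at most one in $\partial_n$. Such a multiple is zero.

Now let $Y_1,\dots,Y_k$ be distinct monomials in $x$ and the free derivatives $\mathbf t$. The determinant $\det\big(Y_i(x^{(l)},\mathbf t^{(l)})\big)_{i,l\le k}$ is a nonzero polynomial. Choose distinct points $x^{(l)}$ in the domain for which it remains nonzero as a polynomial in the $\mathbf t^{(l)}$. Evaluated on the random field, it is nonzero almost surely. There are countably many finite sets of monomials, so almost surely all monomials are linearly independent functions. ∎

*Lemma 2.* Let $\mathbf t$ denote the free derivatives in question. If $\chi(\mathbf t)$ vanishes on a set of positive measure, it vanishes on a ball. Work in the field of meromorphic functions on this ball generated by $x$, the derivatives of $u$ and all $\chi_\gamma=(\partial^\gamma\chi)(\mathbf t)$.

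As in Step 1, the forms $d\chi_\gamma-\sum_l\chi_{\gamma+1_l}dt_l$ span a finite-dimensional submodule, which meets $M$ only in zero. If $\chi_\gamma=0$, the corresponding form equals $-\sum_l\chi_{\gamma+1_l}\delta t_l\in M$. It is therefore zero, and so is every $\chi_{\gamma+1_l}$. By induction, $\chi$ has a zero Taylor series at a point, which is a contradiction. ∎

### C. Proof of Theorem 1

*(a)* By (3) and Lemma 2, almost all of $\Omega$ is covered by countably many balls $O_k\subset\Omega$ on which $u$ stays in one piece, the rank in (3) is at least $n+1$, and $f$ is an analytic embedding. Put $\Sigma_k=f(O_k)$. The feature law is carried by $\bigcup_k\Sigma_k$ and is absolutely continuous with respect to $n$-dimensional Hausdorff measure.

For almost every $q\in\Omega'$, the map $f'$ is analytic near $q$, and $q$ is a density point of a set $f'^{-1}(\Sigma_k)$ that contains it. By the area formula, $df'(q)$ also has rank $n$ almost everywhere. At such a point, the local analytic equations of $\Sigma_k$ vanish along $f'$ on a set of positive measure, hence identically. Thus $\Phi=(f|_{O_k})^{-1}\circ f'$ is an analytic diffeomorphism near $q$.

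Work with meromorphic germs at $q$. Let $y$ be the identity map, put $x=\Phi$, and write $u$ for $u\circ\Phi$. The two systems give formal systems, since substitution cannot increase transcendence degree. By Taylor's theorem, their matrices $W$ and $W'$ have the row spaces specified in (2).

Theorem 4 and (12) give $d\Phi^{\mathsf T}d\Phi=\mu I$ with $\mu$ constant. So $\Phi$ is a similarity of the stated ratio. Moreover, (14) holds with $B$ constant.

Put $z=Wu$, $z'=W'v$ and $w=z-Bz'$. For a multi-index $\gamma$, define

$$\phi_\gamma=\partial_Z^\gamma\big[\tilde T(BZ+w)-\tilde T'(Z)\big]\Big|_{Z=z'} .$$

These are constant linear combinations of the vectors $T_{\gamma'}$ and $T'_{\gamma'}$. The chain rule and (14) give $\bar\delta\phi_\gamma=\sum_l\phi_{\gamma+1_l}\bar\delta z'_l$. Since $\phi_0=0$ and the $\bar\delta z'_l$ are independent, every $\phi_\gamma$ vanishes. Therefore

$$\tilde T(BZ+w(y))=\tilde T'(Z)$$

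for all $y$ near $q$ and all $Z$ near $z'(q)$.

Differentiating in $y$ shows that $\tilde T$ is constant along each derivative of $w$. By (2), $w$ is constant. It is also a finite sum of Laplace eigenfunctions with nonzero eigenvalues, so $w=0$. The matrix $B$ is real, because $z$ and $z'$ are real and the entries of $z'$ are linearly independent. This proves (4).

*(b)* Under condition 1, the supports of the two laws agree, so $\Phi=f^{-1}\circ f'$ is a bi-Lipschitz homeomorphism on $\Omega'$. By (a), its derivative is a multiple of an orthogonal matrix almost everywhere. Such a map is 1-quasiconformal. It is therefore holomorphic or antiholomorphic when $n=2$, and Möbius when $n\ge3$ [20]. Being analytic and equal to a similarity on an open set, it is that similarity.

Under condition 2, take one similarity $\Phi$ from (a). Let $V$ be the set of $q\in\Omega'$ such that $\Phi(q)\in\tilde\Omega$ and $f'=f\circ\Phi$ near $q$. This set is open and nonempty.

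We have $\Phi(V)\subset\overline\Omega$. Otherwise, a set of positive $\pi'$-measure would have features outside $f(\Omega)$. Every limit point of $V$ in $\Omega'$ is thus mapped into $\tilde\Omega$, and it belongs to $V$ by the identity theorem. Hence $V=\Omega'$.

In both cases, $f_*(\Phi_*\pi')=f_*\pi$ and $f$ is injective outside a null set. This gives $\Phi_*\pi'=\pi$. ∎

### D. Proof of Theorem 2

Treat $\theta$, $x$ and the free derivatives as independent variables. Let $K$ be the field generated over $\mathbb C$ by $x$, the free derivatives and the functions $T_\gamma=\partial_z^\gamma T(u;\theta)$. Total differentiation, reduced by (1), makes this a formal system with $\operatorname{rank}G_0\ge n+1$.

The first derivatives of $u$ are independent variables, so $\det J\ne0$ in $K$. The commuting derivations $\mathsf D_a$ are defined by $\partial_i=\sum_aJ_{ai}\mathsf D_a$. Let $K_0\subset K$ be generated over $\mathbb C$ by all graph derivatives. We claim that every entry $\phi$ of $g$ lies in $K_0$.

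Suppose not. The ring $K\otimes_{K_0}K$ is reduced, because the characteristic is zero, and $\phi\otimes1-1\otimes\phi\ne0$. Some minimal prime $\mathfrak P$ therefore omits this element.

The derivations $\mathsf D_a$ extend to the tensor product and preserve $\mathfrak P$. Indeed, if $\psi\in\mathfrak P$, there is a $\chi\notin\mathfrak P$ with $\chi\psi=0$, and then $\chi^2\mathsf D_a\psi=0$.

Let $F$ be the fraction field of the quotient by $\mathfrak P$, and let $\mathcal X$ be the span of the $\mathsf D_a$. The two embeddings of $K$ give two formal systems with the same $f$ and with $\mathcal K=\mathcal K'$. This set is finite and nonempty, so Theorem 4 forces $\mu=1$. Comparing the symbols of $\Delta$ and $\Delta'$ gives $JJ^{\mathsf T}=J'J'^{\mathsf T}$. The two images of $\phi$ are thus equal, which is a contradiction.

Hence $g=A/b$ with $b\ne0$ in $K$. After multiplication by a power of $\det J$, identity (5) is analytic in $(u,\theta)$ and polynomial in the other free derivatives. It therefore holds for all weights and all fields.

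For almost every $\theta$, both $\det J$ and the numerator of $b$ remain nonzero DA functions of the free derivatives. Lemma 2 gives the last assertion. ∎

### E. Proof of Theorem 3

The constants below may depend on $f$, $\epsilon$, $\ell$ and $R$, but not on the fit or on $\sigma$. We take $\sigma$ small and $\ell\ge1/\epsilon$ large.

*Matching the surfaces.* For $p\in O$, let $\Psi(p)$ minimize $|f'(q)-f(p)|^2$ over $q\in O'$. If $|p-p_i|\le\sigma^\epsilon$, then (6) confines the minimization to a ball of radius $C\sigma^\epsilon$ about $q_i$. On that ball the Hessian is at least $(2R^{-2}-C\sigma^\epsilon)I$. The minimizer is thus unique, and the implicit function theorem gives $\|\Psi\|_{C^\ell}\le C$.

Put $\tilde f=f'\circ\Psi$. Then

$$|\tilde f(p_i)-f(p_i)|\le2\sigma,\qquad|\Psi(p_i)-q_i|\le4R\sigma. \tag{16}$$

For an $h$-dense set in a ball, with $h$ small, the sampling inequality [21] states that $\|w\|_{C^0}\le C(\max_i|w(p_i)|+h^\ell\|w\|_{C^\ell})$. It gives $\|\tilde f-f\|_{C^0}\le C\sigma$. By interpolation,

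$$\|\tilde f-f\|_{C^s}\le C\sigma^{1-s/\ell}. \tag{17}$$

*Comparing the metrics.* Let $S=d\Psi^{\mathsf T}d\Psi$, and let $\tilde J$ be the Jacobian of the first $n$ entries of $\tilde f$. Graph derivatives do not depend on the parametrization. So (5), applied to the fit, gives $bS=\tilde J^{\mathsf T}A\tilde J$ wherever $\det\tilde J\ne0$.

Multiply by a sufficiently high power of $\det\tilde J$. We obtain identities on all of $O$,

$$b_1[\tilde f]\,S=A_1[\tilde f],\qquad b_1[f]\,I=A_1[f],$$

where $b_1$ and $A_1$ are fixed polynomials in the ordinary derivatives of order at most $s$. Subtracting and using (17) gives

$$\|b_1[f]\,(S-I)\|_{C^0}\le C\sigma^{1-s/\ell}. \tag{18}$$

*Dividing by $b_1[f]$.* This function is analytic and not identically zero. Its order of vanishing on $O$ is therefore bounded by some $\tau$, which does not depend on $\ell$.

At each $p\in O$, its Taylor polynomial of degree $\tau$ has a coefficient bounded below uniformly in $p$. By equivalence of norms on polynomials, for small $\rho$ there is a ball of radius $c\rho$ in $O$, within distance $\rho$ of $p$, on which $|b_1[f]|\ge c\rho^\tau$.

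On that ball, (18) bounds $S-I$. Extending the bound to $p$ through the Taylor polynomial of $S-I$ of degree $\ell-2$ gives

$$|S(p)-I|\le C\big(\rho^{-\tau}\sigma^{1-s/\ell}+\rho^{\ell-1}\big).$$

Take $\rho=\sigma^{1/\ell}$ and interpolate once more. Then

$$\|S-I\|_{C^1}\le C\sigma^{\left(1-\frac{s+\tau}{\ell}\right)\left(1-\frac1{\ell-1}\right)}\le C\sigma^{1-\epsilon}$$

for $\ell$ large enough.

*Recovering the positions.* The identity

$$2\,\partial_k\Psi\cdot\partial_i\partial_j\Psi=\partial_iS_{jk}+\partial_jS_{ik}-\partial_kS_{ij}$$

shows that $\|d^2\Psi\|_{C^0}\le C\sigma^{1-\epsilon}$. At the center of $O$, the matrix $d\Psi$ is within $C\sigma^{1-\epsilon}$ of an orthogonal matrix. Hence $\Psi$ is within $C\sigma^{1-\epsilon}$ of a rigid motion on $O$. Together with (16), this proves (7). ∎
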